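# A Short Proof of Consistency for Signature Regression of Stochastic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signature regression estimates the dependence of one stochastic process on another by ridge regression on normalised iterated integrals. Schell and Alaifari introduced two such estimators, together with a finite-sample consistency theorem. We give a short, self-contained proof of that theorem. The approximation step rests on the Weierstrass theorem in one variable, and the statistical step on the exchange of one observation. The proof covers every measurable bounded normalisation, and the sample size need only grow like the inverse of the regularisation parameter, rather than its inverse square. Some slips in the printed statement are corrected, with counterexamples showing that correction is needed.

**Keywords:** stochastic processes, nonparametric regression, bounded signature, ridge regression, algorithmic stability

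## 1 Introduction

Many inference problems ask for the conditional mean of a response given the whole trajectory of a stochastic process. Without a parametric model, one needs features of the trajectory that can approximate any regression function and whose coefficients can be learned from data. Schell and Alaifari [12] use the bounded signature of Chevyrev and Oberhauser [7] for this purpose. Given jointly distributed processes $X$ and $Y$, they ask:

$$\textit{how accurately does ridge regression on bounded signatures recover }\ f\mapsto\mathbb E[f(Y)\,|\,X]\,? \tag{1}$$

Their main result, [12, Theorem 5.9], answers (1) for a direct estimator and a two-stage estimator. The approximation part of its proof uses the Hambly–Lyons uniqueness theorem [9], continuity of the signature in a locally convex topology, Souslin's theorem and the functional monotone class theorem. The statistical part uses vector-valued reproducing kernel Hilbert spaces and the operator analysis of Park and Muandet [10].

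The present note replaces these tools by two observations.

1. The normalising factor is itself a coordinate of the bounded signature. Dividing by its powers gives the polynomial moments of the derivative of the path, and a countable supremum of these gives the distance to any other path. Thus the coordinates generate the Borel σ-algebra, and density follows in a few lines.
2. Subtracting the normal equations of two samples that differ in one observation bounds the test residual by two training residuals. This controls the estimation error.

Beyond elementary measure theory and Hilbert space geometry, only the Weierstrass theorem on an interval is used. The normalisation need not be continuous or injective. For sample size $n$ and regularisation $\lambda$, the estimation error vanishes when $n\lambda\to\infty$, whereas the bounds in [12] require $n\lambda^2\to\infty$.

The statement in [12] cannot be proved verbatim. Its truncation condition lacks a factor, its pointwise condition lacks a square, and the constants in its example rates need adjustment. Its parameter regimes can also be empty when the starting points are random. Theorem 5.1 is the full theorem with these points repaired, and Appendix B.2 gives a counterexample for each.

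Section 2 treats ridge regression with arbitrary bounded features. Section 3 proves the two facts about signatures that we need. Section 4 deduces density and, in passing, the variational representation [12, Theorem 4.8]. Section 5 defines the estimators and proves the theorem. The appendices serve only to compare the result with [12].

We end with the related literature and the origin of the ideas. Bayer, Pelizzari and Schoenmakers [3] prove density through the strict topology. The shortest alternative known to us is [6, Lemma 2.6], which combines tightness, Stone–Weierstrass and a damping argument, and takes continuity and point separation as inputs. Bayer and Kellermann [2] study the direct estimator for scalar responses by spectral theory and concentration inequalities, and obtain sharper tails under further assumptions. The Hambly–Lyons theorem now has an elementary proof [11], but for time-augmented paths it was already known that moments give injectivity; see [8, Lemma 2.6] and [5, Proposition 1.2.4]. The algebra property of normalised signatures is from [7], the lattice argument of Section 4 is classical (cf. [1]), and the exchange argument is a form of algorithmic stability [4, 13, 14]. The idea of working with the generated σ-algebra and the final splitting of the error are from [12]. Our contribution is the direct recovery of the Borel structure from the *normalised* coordinates, and the short complete proof that results.

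## 2 Ridge Regression with Bounded Features

This section contains the statistical part of the proof and makes no reference to paths. We set up the estimator (Section 2.1) and then bound its error (Section 2.2).

### 2.1 The Estimator and its Normal Equation

Let $U$ be a random element of a measurable space, let $Z\in L^2(\mathbb P;\mathbb R^k)$, and write $\psi(U)=\mathbb E[Z\,|\,U]$. The norms of $L^2(\mathbb P)$ and $L^2(\mathbb P_U)$ are denoted by $\|\cdot\|_2$ and $\|\cdot\|_U$. Let $\phi$ be a measurable feature map into a separable Hilbert space $\mathcal H$, with $\|\phi\|\le R$. For $W\in\mathcal H^k$ and $u\in\mathcal H$ put $Wu:=(\langle W_i,u\rangle)_{i\le k}$, so that $|W\phi|\le R\|W\|$.

Given $\lambda>0$ and iid copies $(U_j,Z_j)_{j=1}^n$ of $(U,Z)$, define

$$J(W):=\mathbb E|Z-W\phi(U)|^2+\lambda\|W\|^2,\qquad \hat J(W):=\frac1n\sum_{j=1}^n|Z_j-W\phi(U_j)|^2+\lambda\|W\|^2. \tag{2}$$

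The quadratic part of $J$ is the square of an equivalent Hilbert norm on $\mathcal H^k$. Completing the square therefore gives a unique minimiser $W_\lambda$, and

$$J(W)=J(W_\lambda)+\|(W-W_\lambda)\phi\|_U^2+\lambda\|W-W_\lambda\|^2. \tag{3}$$

Likewise $\hat J$ has a unique minimiser $\hat W$, characterised by the normal equation

$$\sum_{j=1}^n\big\langle Z_j-\hat W\phi(U_j),\,D\phi(U_j)\big\rangle=n\lambda\langle\hat W,D\rangle\qquad\text{for all }D\in\mathcal H^k. \tag{4}$$

We call $\hat g:=\hat W\phi$ the *ridge estimator for* $(U,Z)$, and write $g_\lambda:=W_\lambda\phi$.

Let $A$ be the Gram matrix of the $\phi(U_j)$, and let $B$ be the matrix with rows $Z_j$. Then

$$\hat W_i=\sum_j\alpha_{ji}\,\phi(U_j)\qquad\text{for any solution $\alpha$ of}\quad(A^2+n\lambda A)\alpha=AB. \tag{5}$$

Indeed, each column $v$ of $B-(A+n\lambda)\alpha$ satisfies $\|\sum_jv_j\phi(U_j)\|^2=v^\top Av=0$, which is (4) for the vector in (5). The solution $\alpha=(A+n\lambda)^{-1}B$ shows that $\hat W$ is measurable in the data, linear in the responses, and computed separately for each response coordinate.

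### 2.2 Exchanging One Observation

The theorem in [12] is phrased through the following two quantities.

**Definition 2.1.** The *modulus* of $\psi$ at $\epsilon>0$ is

$$\vartheta_\psi(\epsilon):=\frac{\epsilon^2}{4}\Big(\inf\big\{\|W\|^2:\ \|\psi-W\phi\|_U^2\le\epsilon^2/2\big\}\Big)^{-1}\in[0,\infty], \tag{6}$$

where $\inf\emptyset=\infty$. A *rate* for $(U,Z)$ is a Borel function $\beta$ such that

$$\mathbb P\big(\|\hat g-g_\lambda\|_U>\beta(n,\lambda,\delta)\big)\le\delta\qquad\text{for all }n\in\mathbb N,\ \lambda,\delta>0. \tag{7}$$

**Proposition 2.2.** *Put $\gamma:=R^2/(n\lambda)$.*

(i) *If $\lambda\le\vartheta_\psi(\epsilon)$, then $\|\psi-g_\lambda\|_U<\epsilon$.*

(ii) *We have $\mathbb E\|\hat g-g_\lambda\|_U^2\le4\gamma(1+\gamma)\|Z\|_2^2$. By Markov's inequality, a rate is therefore given by*

$$\beta^*(n,\lambda,\delta):=2\|Z\|_2\sqrt{\gamma(1+\gamma)/\delta}. \tag{8}$$

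*Proof.* (i) By Pythagoras, $J(W)=\|Z-\psi(U)\|_2^2+\|\psi-W\phi\|_U^2+\lambda\|W\|^2$. Hence $\|\psi-g_\lambda\|_U^2\le\|\psi-W\phi\|_U^2+\lambda\|W\|^2$ for every $W$. The infimum of the right side over the set in (6) is at most $\epsilon^2/2+\epsilon^2/4$.

(ii) Replace $(U_1,Z_1)$ by a further independent copy $(U_0,Z_0)$, and let $\hat W'$ be the new minimiser. The training residuals

$$r:=Z_1-\hat W\phi(U_1)\qquad\text{and}\qquad r':=Z_0-\hat W'\phi(U_0)$$

have the same law. Subtracting the two normal equations, both tested against $D:=\hat W'-\hat W$, gives

$$n\lambda\|D\|^2+\sum_{j=2}^n|D\phi(U_j)|^2=\langle r',D\phi(U_0)\rangle-\langle r,D\phi(U_1)\rangle\le R\|D\|\,(|r|+|r'|).$$

The test residual therefore satisfies

$$|Z_0-\hat W\phi(U_0)|\le|r'|+R\|D\|\le|r'|+\gamma(|r|+|r'|),$$

so its $L^2$-norm is at most $(1+2\gamma)\|r\|_2$. All $n$ training residuals of $\hat W$ have the law of $r$, whence

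$$\mathbb EJ(\hat W)\le(1+2\gamma)^2\,\mathbb E\hat J(\hat W)\le(1+2\gamma)^2\,\mathbb E\hat J(W_\lambda)=(1+2\gamma)^2J(W_\lambda).$$

Subtract $J(W_\lambda)$, and use (3) together with $J(W_\lambda)\le J(0)=\|Z\|_2^2$. □

## 3 Paths and their Bounded Signatures

We now specify the feature map and prove the two properties of it that are used later.

Let $\mathcal C^1_d$ be the separable Banach space of absolutely continuous paths $x:[0,1]\to\mathbb R^d$, with norm $|x_0|+\|\dot x\|_{L^1}$. Add the time component $x^0_t:=t$. For a word $w=i_1\cdots i_r$ in the letters $0,\dots,d$, of length $|w|=r$, put

$$S_w(x):=\int_{0<t_1<\dots<t_r<1}\dot x^{i_1}_{t_1}\cdots\dot x^{i_r}_{t_r}\,\mathrm dt_1\cdots\mathrm dt_r,\qquad S_\emptyset:=1.$$

Each $S_w$ is continuous, being a bounded multilinear form in the derivatives. Let $\mathcal H$ be the $\ell^2$-space over all words, and let $\pi_m$ be the projection onto the words of length at most $m$.

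**Definition 3.1.** A *bounded signature* is a bounded map $\phi:\mathcal C^1_d\to\mathcal H$ with coordinates $\phi_w=\rho^{|w|}S_w$, where $\rho:\mathcal C^1_d\to(0,\infty)$ is Borel. We write $\mathcal P$ for the linear span of the $\phi_w$.

This includes every bounded signature transform of [12]; see Appendix B.1.

**Lemma 3.2.** *Let $\phi$ be a bounded signature.*

(i) *$\mathcal P$ is an algebra of bounded Borel functions containing the constants.*

(ii) *For each $o\in\mathbb R^d$, the $\phi_w$ generate the Borel σ-algebra of $\mathcal X_o:=\{x\in\mathcal C^1_d:x_0=o\}$.*

*Proof.* (i) Up to a null set, a product of two simplices is a disjoint union of simplices, one for each interleaving of the two lists of times. Hence $S_vS_w$ is a sum of terms $S_u$ with $|u|=|v|+|w|$. Multiplying by $\rho^{|v|+|w|}$ gives $\phi_v\phi_w\in\mathcal P$. Also $\phi_\emptyset=1$.

(ii) Since $S_0=1$, we have $\phi_0=\rho>0$. Integrating out the last $r$ times in $S_{i0\cdots0}$, where the letter $0$ occurs $r$ times, gives

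$$\int_0^1(1-t)^r\,\dot x^i_t\,\mathrm dt=r!\,\frac{\phi_{i0\cdots0}(x)}{\phi_0(x)^{r+1}}\qquad(r\ge0). \tag{9}$$

So $x\mapsto\int_0^1p\cdot\dot x\,\mathrm dt$ is measurable with respect to the $\phi_w$, for every $\mathbb R^d$-valued polynomial $p$. For $x,y\in\mathcal X_o$ we have

$$\|x-y\|=\sup_p\int_0^1p\cdot(\dot x-\dot y)\,\mathrm dt,$$

where $p$ ranges over the continuous functions with $|p|\le1$ on $[0,1]$. By Weierstrass, it suffices to take the countably many such $p$ that are polynomials with rational coefficients. Thus every ball lies in the σ-algebra generated by the $\phi_w$. By separability, so does every open set. □

## 4 Density and Signature Representation of Conditional Expectations

Throughout this section, $X$ is a random element of $\mathcal C^1_d$ with deterministic starting point $o$. Proposition 4.1 is the approximation part of the proof.

**Proposition 4.1.** *$\mathcal P$ is dense in $L^2(\mathbb P_X)$.*

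*Proof.* Let $V$ be the closure of $\mathcal P$. For $a\in\mathcal P$, the function $|a|$ is a uniform limit of polynomials in $a$, so $|a|\in V$ by Lemma 3.2 (i). Since $v\mapsto|v|$ is continuous on $L^2$, the space $V$ is closed under absolute values, and hence under maxima and minima.

It follows that the Borel sets $E\subseteq\mathcal X_o$ with $\mathbb 1_E\in V$ are closed under complements and finite unions. By dominated convergence they form a σ-algebra. This σ-algebra contains each set $\{\phi_w>t\}$, whose indicator is the limit of $\min\{1,j(\phi_w-t)^+\}$ as $j\to\infty$. By Lemma 3.2 (ii) it contains every Borel set, so $V$ contains all simple functions. □

The next corollary is not needed for the main theorem. It contains [12, Theorem 4.8 and Corollary 4.9], with a weaker summability condition.

**Corollary 4.2.** *Let $I$ be countable and $Z\in L^2(\mathbb P;\ell^2(I))$. Consider $\Phi(g):=\mathbb E\|Z-g(X)\|^2$ on the set of all $g\in\mathcal P^I$ with $\|g\|_X<\infty$. Every minimising sequence $(g^{(j)})$ satisfies $g^{(j)}(X)\to\mathbb E[Z\,|\,X]$ in $L^2$. The convergence is almost sure if $\sum_j(\Phi(g^{(j)})-\inf\Phi)<\infty$.*

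*Proof.* Write $\psi(X)=\mathbb E[Z\,|\,X]$, so that $\Phi(g)=\|Z-\psi(X)\|_2^2+\|\psi-g\|_X^2$. The last term has infimum zero: keep finitely many coordinates of $\psi$ and apply Proposition 4.1 to each. Hence $\|\psi-g\|_X^2=\Phi(g)-\inf\Phi$. This gives both claims, since summable second moments imply almost sure convergence to zero. □

## 5 The Two Estimators and their Consistency

We recall the estimators of [12] (Section 5.1) and their parameter regimes (Section 5.2), and then prove the theorem (Section 5.3).

### 5.1 The Estimators

Let $X$ and $Y$ be jointly distributed absolutely continuous processes, possibly of different dimensions. Let $\phi_X$ and $\phi_Y$ be bounded signatures on their path spaces, with bounds $R_X$ and $R_Y$. Fix $f\in L^2(\mathbb P_Y;\mathbb R^k)$ and define $\mu(f)$ by $\mu(f)(X)=\mathbb E[f(Y)\,|\,X]$. The map $\mu$ is linear, and $\|\mu(f)\|_X\le\|f\|_Y$.

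The data are a sample $\mathfrak Y=(Y^{(l)})_{l\le n}$ of iid copies of $Y$ and a sequence $\mathfrak Z$ of iid copies of $(X,Y)$.

**Estimator I** has parameters $\theta=(\lambda_1,n,m,\lambda_2,N)$. Let $L\phi_Y$ be the ridge estimator for $(Y,f(Y))$, computed from $\mathfrak Y$ with regularisation $\lambda_1$. Let $\hat\Upsilon$ be the ridge estimator for $(X,\pi_m\phi_Y(Y))$, computed from the first $N$ pairs of $\mathfrak Z$ with regularisation $\lambda_2$. Set $\hat{\mathscr R}^{\rm I}_\theta[f]:=L\hat\Upsilon$.

**Estimator II** has parameters $\theta=(\lambda,M)$. Here $\hat{\mathscr R}^{\rm II}_\theta[f]$ is the ridge estimator for $(X,f(Y))$, computed from the first $M$ pairs of $\mathfrak Z$ with regularisation $\lambda$.

By (5), these are the estimators (107) and (115) of [12]. All three responses are finite-dimensional.

### 5.2 The Parameter Regimes

Let $\alpha$ be the minimum-norm solution of (5) for $L$, with columns $\alpha_{\cdot i}$. Put

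$$\varphi_m:=\mu(\pi_m\phi_Y),\qquad c_m:=\|\pi_mL\|,\qquad\tau_m:=\|(1-\pi_m)\phi_Y\|_Y,$$

$$b_m:=\max_i|\alpha_{\cdot i}|\,\Big(\sum_{l=1}^n\|(1-\pi_m)\phi_Y(Y^{(l)})\|^2\Big)^{1/2}.$$

Fix any rate $\beta$ for $(X,f(Y))$, any common rate $\beta^{\rm out}$ for the pairs $(Y,f_i(Y))$, and any common rate $\beta^{\rm in}$ for the pairs $(X,\pi_m\phi_Y(Y))$, $m\in\mathbb N$. Explicit choices are given by (8), with $\|Z\|_2$ replaced by $\|f\|_Y$, $\|f\|_Y$ and $R_Y$ respectively.

The regime $\mathcal A^{\rm II}(\varepsilon,\delta)$ is defined by

$$\lambda\le\vartheta_{\mu(f)}(\varepsilon/2),\qquad\beta(M,\lambda,\delta)\le\varepsilon/2. \tag{10}$$

The regime $\mathcal A^{\rm I}(\varepsilon,\delta)$ is defined by

$$\lambda_1\le\min_i\vartheta_{f_i}\Big(\frac{\varepsilon}{5k}\Big),\qquad\beta^{\rm out}\Big(n,\lambda_1,\frac{\delta}{2k}\Big)\le\frac{\varepsilon}{5k}, \tag{11}$$

$$\tau_mb_m\le\frac{\varepsilon}{5k}, \tag{12}$$

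$$\lambda_2\le\vartheta_{\varphi_m}\Big(\frac{\varepsilon}{5c_m}\Big),\qquad\beta^{\rm in}\Big(N,\lambda_2,\frac\delta2\Big)\le\frac{\varepsilon}{5c_m}, \tag{13}$$

where (13) is void if $c_m=0$.

Since $\mathcal A^{\rm I}$ depends on $\mathfrak Y$, a bound "for all $\theta\in\mathcal A^{\rm I}$" has two natural readings, and we cover both. A *parameter choice* is one of the following:

- a deterministic $\theta$, in which case $\mathfrak Y$ and $\mathfrak Z$ may be dependent;
- for Estimator I, a $\theta$ with $(\lambda_1,n)$ deterministic and $(m,\lambda_2,N)$ a measurable function of $\mathfrak Y$, in which case $\mathfrak Z$ is assumed independent of $\mathfrak Y$.

### 5.3 Consistency

**Theorem 5.1** (cf. [12, Theorem 5.9])**.** *Let $\nu\in\{\mathrm I,\mathrm{II}\}$, let $\theta$ be a parameter choice, and let $\varepsilon,\delta>0$.*

(i) *We have*

$$\mathbb P\Big(\theta\in\mathcal A^\nu(\varepsilon,\delta)\ \text{ and }\ \big\|\mu(f)-\hat{\mathscr R}^\nu_\theta[f]\big\|_X\ge\varepsilon\Big)\le\delta.$$

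(ii) *Let $X$ be independent of the data, and let $q\in[0,1)$, $\tilde\varepsilon>0$ and $\tilde\delta\in(0,1)$ satisfy*

$$\tilde\varepsilon^2(1-\tilde\delta)+\tilde\delta\varepsilon^2\le(1-q)\varepsilon^2. \tag{14}$$

*Then*

$$\mathbb P\Big(\theta\in\mathcal A^\nu(\tilde\varepsilon,\tilde\delta)\ \text{ and }\ \big|\mathbb E[f(Y)\,|\,X]-\hat{\mathscr R}^\nu_\theta[f](X)\big|\ge\varepsilon\Big)\le1-q.$$

(iii) *Suppose that $X_0$ and $Y_0$ are deterministic, and that the rates tend to zero with the sample size, as (8) does. Then the regimes are reached by taking, in this order, $\lambda$ small and $M$ large, respectively $\lambda_1$ small, $n$ large, $m$ large, $\lambda_2$ small and $N$ large.*

For $\theta$ in the stated regimes, (i) and (ii) are the inequalities (121) and (122) of [12].

*Proof.* (i) Call the event in (7) *exceptional*. By Proposition 2.2 (i), any ridge estimator with $\lambda\le\vartheta_\psi(\epsilon)$ and rate at most $\epsilon$ satisfies

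$$\|\psi-\hat g\|_U<2\epsilon\quad\text{outside its exceptional event.} \tag{15}$$

With $\epsilon=\varepsilon/2$, this is the case $\nu=\mathrm{II}$.

For $\nu=\mathrm I$, discard the exceptional events of the $k$ estimators $\langle L_i,\phi_Y\rangle$ at level $\delta/(2k)$, and that of $\hat\Upsilon$ at level $\delta/2$. Their total probability is at most $\delta$; for random $\theta$, condition on $\mathfrak Y$ to bound the last one. Fix any remaining outcome with $\theta\in\mathcal A^{\rm I}(\varepsilon,\delta)$. By linearity of $\mu$,

$$\mu(f)-L\hat\Upsilon=\mu(f-L\phi_Y)+\mu\big(L(1-\pi_m)\phi_Y\big)+L(\varphi_m-\hat\Upsilon).$$

The first term has norm at most $\sum_i\|f_i-\langle L_i,\phi_Y\rangle\|_Y<2\varepsilon/5$, by (11) and (15). Cauchy–Schwarz in (5) gives $\|(1-\pi_m)L_i\|\le b_m$, so the second has norm at most $kb_m\tau_m\le\varepsilon/5$. The third has norm at most $c_m\|\varphi_m-\hat\Upsilon\|_X\le2\varepsilon/5$, by (13) and (15). The sum is less than $\varepsilon$.

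(ii) Put $a:=\tilde\varepsilon^2/\varepsilon^2$, so that $a\le1$ by (14), and let $e:=\|\mu(f)-\hat{\mathscr R}^\nu_\theta[f]\|_X$. Given the data, Markov's inequality bounds the probability of a pointwise error of at least $\varepsilon$ by

$$\min\{1,e^2/\varepsilon^2\}\le a+(1-a)\mathbb 1_{\{e\ge\tilde\varepsilon\}}.$$

Integrate over $\{\theta\in\mathcal A^\nu(\tilde\varepsilon,\tilde\delta)\}$. By (i) and (14), the result is at most $a+(1-a)\tilde\delta\le1-q$.

(iii) By Proposition 4.1, applied to each coordinate, the sets in (6) are non-empty. All moduli are therefore positive. Moreover $\tau_m\le R_Y$, and $b_m\to0$ for each fixed sample. So (10)–(13) can be satisfied in the stated order. □

## Appendix A Notation

| Here | In [12] |
|---|---|
| $\phi_X,\ \phi_Y$ | $\underline{\mathfrak{sig}}_\Xi,\ \underline{\mathfrak{sig}}_\Lambda$ |
| $R_X^2,\ R_Y^2$ | $c_\Xi,\ c_\Lambda$ |
| $L_i,\ \hat\Upsilon,\ \varphi_m$ | $\hat\ell^\star_{n,\lambda_1,f_i},\ \hat\Upsilon^*_{N,\lambda_2,m},\ \varphi^\star_m$ |
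| $c_m,\ b_m$ | $c_{\lambda_1,m;\mathfrak Y},\ \Vert\boldsymbol\alpha^f_{\lambda_1}\Vert_{1,2}\,\tilde\beta_m$ |
| $\vartheta$ | $\vartheta,\ \tilde\vartheta,\ \hat\vartheta$ |
| (11), (12), (13) | (104), (105), (106) |

## Appendix B Technical Remarks on the Original Statement

### B.1 The Original Setting is Covered

In [12], $\rho=s\circ S$ for a positive function $s$ that is continuous in the topology of the norms $\sum_rc^r\|\boldsymbol t_r\|$, $c>0$, where $\boldsymbol t_r$ denotes level $r$ of $\boldsymbol t$. Level $r$ of $S(x)$ has norm at most $(1+\|\dot x\|_{L^1})^r/r!$, so $\pi_mS(x)\to S(x)$ in each of these norms. Hence $\rho=\lim_ms(\pi_mS)$ is a pointwise limit of continuous functions, and Definition 3.1 applies.

The kernel norm of a function $g$ in [12] is the least $\|W\|$ with $W\phi=g$. The minimisers and moduli there therefore agree with those of Section 2. The rate sequences admitted there are decreasing and satisfy (7), so the sample-size thresholds of [12] imply the rate conditions in (11) and (13).

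### B.2 The Corrections are Needed

**Remark B.1 (Starting points).** Signatures are translation invariant. Let $X=Y$ be a constant path equal to a uniform random sign, and let $f(y)=y_0$. Both estimators are then $\mathbb P_X$-a.e. constant, so their error is at least $1$. Thus consistency, as well as the density statements of [12], needs a hypothesis on the starting points. Theorem 5.1 (i) and (ii) need none. Random starting points can be handled by passing to $(x_t-x_0,\,tx_0)\in\mathbb R^{2d}$, which starts at zero and generates the same σ-algebra. ◆

**Remark B.2 (Truncation).** Condition (105) of [12] is (12) without the factor $\tau_m$. It implies (12) whenever $\tau_m\le1$, which holds for all large $m$. In general it is insufficient.

Take $k=1$, $f\equiv1$, $X$ deterministic and $Y_t=\sqrt{15}\,t$, with a normalisation that leaves the signature of this path unchanged. The construction in [7] permits this. Then $u:=\phi_Y(Y)$ has $\|u\|^2=\sum_r16^r/(r!)^2>100$ and $\|\pi_1u\|^2=17$. Each entry of $\alpha$ equals $1/(n(\|u\|^2+\lambda_1))$, so $b_1\le1/\|u\|<1/10$. Hence $m=1$ meets the printed condition for $\varepsilon=1/2$. Yet the target is $1$, while the estimate lies in $[0,\,0.17]$ for all values of the other parameters. ◆

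**Remark B.3 (The pointwise condition).** In [12], condition (14) appears with $\tilde\varepsilon$ in place of $\tilde\varepsilon^2$ and without the restriction $\tilde\delta<1$. For $\varepsilon\le1$ and $\tilde\delta<1$, the printed condition forces $\tilde\varepsilon\le1$ and so implies (14). In general it is insufficient.

Take $X$ deterministic, $f\equiv36$ and $\lambda=\|\phi_X(X)\|^2$. Estimator II then always returns $18$. Since $\vartheta_{\mu(f)}(54)=\infty$, we have $(\lambda,M)\in\mathcal A^{\rm II}(108,1/4)$ for large $M$. The printed condition holds with $\varepsilon=18$ and $q=1/2$, but the error is never below $18$. Allowing $\tilde\delta>1$ admits arbitrarily large $\tilde\varepsilon$ and fails on the same example. ◆

**Remark B.4 (The example rates).** As examples of $\beta$ and $\beta^{\rm in}$, [12] offers $R\|Z\|_2/(\lambda\sqrt{n\delta})$, with $R_Y$ for $\|Z\|_2$ in the second case. For $\beta^{\rm out}$ it offers $R_Y^2/(\lambda\sqrt{n\delta})$. The last needs a factor such as $\|f\|_Y$, because the error is homogeneous in $f$. With that factor, all three satisfy (7) whenever $\lambda+R^2/n\le1/4$, since $R\ge1$ and

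$$\beta^*=2\sqrt{\lambda+R^2/n}\cdot\frac{R\|Z\|_2}{\lambda\sqrt{n\delta}}.$$

Without a restriction, the first expression can fail. For deterministic $U$, a uniform random sign $Z$, $n=1$ and $\lambda=\|\phi(U)\|^2$, the estimation error equals $1/2$. This exceeds $R/(\lambda\sqrt\delta)$ at $\delta=1/2$ when $R$ is large and $\lambda$ is comparable to $R^2$.

The rate that follows from [10, Proposition 3.2], for all $\lambda$ and $n$, is $R^2\|Z\|_2/(\lambda\sqrt{n\delta})$. In our notation its proof is as follows. The vectors $\xi_j:=(Z_j-g_\lambda(U_j))\otimes\phi(U_j)\in\mathcal H^k$ have mean $\lambda W_\lambda$, by the normal equation for $J$, and second moment at most $R^2J(0)$. Testing (4) against $\hat W-W_\lambda$ gives

$$\lambda\|\hat W-W_\lambda\|\le\Big\|\frac1n\sum_j(\xi_j-\mathbb E\xi_j)\Big\|,\qquad\text{so}\qquad\mathbb E\|\hat g-g_\lambda\|_U^2\le\frac{R^4\|Z\|_2^2}{n\lambda^2}.$$

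Theorem 5.1 holds for every rate, and hence for this one too. ◆
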